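\documentclass[a4paper,10pt]{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Tight Risk Bound\\ for Multi-Class Margin Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the risk bound of Maximov and Reshetova for multi-class margin classifiers, with all of its constants and with no additional assumptions. The proof colours the labels red and blue at random. This writes the multi-class margin as an average of two-class expressions, to which the scalar contraction inequality applies. An elementary example shows that the coefficient of the complexity term is within a factor of four of the best possible.
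\end{abstract}
\qquad\qquad {\bf Keywords:} multi-class classification, margin bounds, Rademacher complexity

\section{Introduction}

A margin bound estimates the error of a classifier by the fraction of training examples on which it has a small margin, plus a complexity term. With two classes the margin is a single real function multiplied by a sign, and Rademacher complexity does not see that sign. With $k$ classes the label decides which score is compared with the maximum of the others, so the form of the margin changes from one example to the next.

Koltchinskii and Panchenko \cite{KP} treated each label separately and obtained a complexity term of order $k^2\fR_n(\F)/\delta$, where $\F$ is the class of scores and $\delta$ is the margin level. Kuznetsov, Mohri and Syed \cite{KMS14,KMS15} reduced it to $4k\fR_n(\F)/\delta$ for a level $\delta$ fixed in advance. The main theorem of Maximov and Reshetova \cite{MR} has the same coefficient $4k$ for all levels \emph{simultaneously}, whereas the usual union bound applied to the fixed-level result gives $8k$. Their argument is an induction over partial margins, and its inductive step leaves one case untreated (see Section~\ref{sec:related}).

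\paragraph{Contribution.} This note contains
\begin{itemize}
\item[$a)$] a complete proof of \cite[Theorem 1]{MR}, in which the induction over partial margins is replaced by the single identity \eqref{eq:identity};
\item[$b)$] a proof in a few lines that the coefficient $4k$ cannot be replaced by any number below $k$.
\end{itemize}

\paragraph{Paper structure.} Section~\ref{sec:main} gives the statements and proofs. Section~\ref{sec:related} compares the argument with earlier ones and records where its ingredients come from. Section~\ref{sec:conclusion} concludes.

\section{Multi-class learning guarantees}\label{sec:main}

Let $\Y=\{1,\dots,k\}$ with $k\ge2$. Let $(x_1,y_1),\dots,(x_n,y_n)$ be an i.i.d.\ sample from a distribution $P$ on $\X\times\Y$, with empirical measure $P_n$. Let $\tilde\F$ be a nonempty class of measurable functions $f:\X\times\Y\to\bR$. The margin of $f$ is
\[
m_f(x,y)=f(x,y)-\max_{j\ne y}f(x,j),
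\]
and its risk is $P\{m_f\le0\}$. Put
\[
\F_j=\{f(\cdot,j):f\in\tilde\F\},\qquad \F=\F_1\cup\dots\cup\F_k,\qquad \M=\{m_f:f\in\tilde\F\}.
\]
For a class $\G$ of real functions of $(x,y)$, or of $x$ alone, write
\[
\widehat\fR_n(\G)=\bE_\e\sup_{g\in\G}\frac1n\sum_{i=1}^n\e_i\,g(x_i,y_i),\qquad \fR_n(\G)=\bE\,\widehat\fR_n(\G),
\]
where the $\e_i$ are independent uniform signs. As usual, suprema are taken to be measurable, and $\log$ is the natural logarithm.

\begin{theorem}[{\cite[Theorem 1]{MR}}]\label{thm:upper}
For every $t>0$, with probability at least $1-2e^{-2t^2}$, all $f\in\tilde\F$ satisfy
\[
P\{m_f\le0\}\le\inf_{\delta\in(0,1]}\left[P_n\{m_f\le\delta\}+\frac{4k}{\delta}\,\fR_n(\F)+\left(\frac{\log\log_2(2/\delta)}{n}\right)^{1/2}+\frac{t}{\sqrt n}\right].
\]
\end{theorem}

We use two textbook facts about real-valued classes. Both are also used in \cite{MR}.

\medskip\noindent
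\emph{Contraction} (\cite{MZ}; \cite[Lemma 5.7]{MRT}). If $T\subset\bR^n$ is nonempty and bounded, and $\psi_1,\dots,\psi_n:\bR\to\bR$ are $1$-Lipschitz, then
\begin{equation}\label{eq:contraction}
\bE_\e\sup_{u\in T}\sum_{i=1}^n\e_i\psi_i(u_i)\le\bE_\e\sup_{u\in T}\sum_{i=1}^n\e_iu_i .
\end{equation}

\noindent
\emph{The scalar margin bound} (\cite{KP}; \cite[Theorems 3.3 and 5.8]{MRT}). For a class $\G$ of real functions and fixed $\delta,s>0$, with probability at least $1-e^{-2s^2}$, all $g\in\G$ satisfy
\begin{equation}\label{eq:scalar}
P\{g\le0\}\le P_n\{g\le\delta\}+\frac2\delta\,\fR_n(\G)+\frac{s}{\sqrt n}.
\end{equation}

The multi-class part of the proof is the following lemma.

\begin{lemma}\label{lem:main}
For every sample, $\displaystyle\widehat\fR_n(\M)\le\frac32\sum_{j=1}^k\widehat\fR_n(\F_j)$.
\end{lemma}

\begin{proof}
Put $r_j=\widehat\fR_n(\F_j)\ge0$ and $r=\sum_jr_j$. We may assume $r<\infty$. The scores are then bounded on the sample, because Jensen's inequality in all signs except $\e_i$ gives $\sup_ff(x_i,j)-\inf_ff(x_i,j)\le2nr_j$. Fix a number $b$ below all of them, and give an empty maximum the value $b$.

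For a vector $u=u(f)\in\bR^n$ depending on $f$, let $\rho(u)=\bE_\e\sup_f\frac1n\sum_i\e_iu_i(f)$. The functional $\rho$ is sublinear, and it is unchanged when a fixed set of coordinates is negated. By \eqref{eq:contraction}, $\rho(|u|)\le\rho(u)$. Since $\max(u,v)=\frac12(u+v)+\frac12|u-v|$, we get the familiar rule $\rho(\max(u,v))\le\rho(u)+\rho(v)$. Hence, for any sets $J_1,\dots,J_n\subseteq S\subseteq\Y$,
\begin{equation}\label{eq:max}
\rho\Bigl(\bigl(\max_{j\in J_i}f(x_i,j)\bigr)_{i\le n}\Bigr)\le\sum_{j\in S}r_j .
\end{equation}
Indeed, replacing $f(x_i,j)$ by $b$ whenever $j\notin J_i$ is a contraction of the $j$-th score, and afterwards every maximum can be taken over all of $S$.

Now colour each label red or blue. Split the labels $j\ne y_i$ by colour, and set
\begin{gather*}
A_i=\max\{f(x_i,j): j\text{ and }y_i\text{ have different colours}\},\\
B_i=\max\{f(x_i,j): j\text{ and }y_i\text{ have the same colour},\ j\ne y_i\},\\
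U_i=f(x_i,y_i)-A_i,\qquad V_i=B_i-A_i .
\end{gather*}
Each of $U_i$ and $V_i$ has the form
\[
\pm\bigl(\text{a maximum of red scores}-\text{a maximum of blue scores}\bigr),
\]
with the plus sign exactly when $y_i$ is red. Applying \eqref{eq:max} to each colour gives $\rho(U)\le r$ and $\rho(V)\le r$.

For every colouring,
\[
m_f(x_i,y_i)=f(x_i,y_i)-\max(A_i,B_i)=U_i-\tfrac12V_i-\tfrac12|V_i|.
\]
Let $\bE_c$ denote the average over all $2^k$ colourings. Changing the colour of $y_i$ exchanges $A_i$ and $B_i$, so $\bE_cV_i=0$. Thus, for every $f$ and every $i$,
\begin{equation}\label{eq:identity}
m_f(x_i,y_i)=\bE_c\bigl[U_i-\tfrac12|V_i|\bigr].
\end{equation}
By sublinearity, $\widehat\fR_n(\M)\le\bE_c\bigl[\rho(U)+\frac12\rho(|V|)\bigr]\le\frac32r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Assume $t>1/2$, since otherwise $2e^{-2t^2}>1$. For $l=0,1,2,\dots$ put
\[
\delta_l=(3/4)^{l+1},\qquad s_l=t+\sqrt{\log(1+2l/5)}.
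\]
Lemma~\ref{lem:main} gives $2\fR_n(\M)\le3k\fR_n(\F)$. So by \eqref{eq:scalar}, outside an event of probability at most $\sum_le^{-2s_l^2}$,
\begin{equation}\label{eq:grid}
P\{m_f\le0\}\le P_n\{m_f\le\delta_l\}+\frac{3k}{\delta_l}\,\fR_n(\F)+\frac{s_l}{\sqrt n}\qquad\text{for all $f$ and all $l$.}
\end{equation}
For $l\ge1$ we have $\log(1+2l/5)\ge\log(7/5)>1/4$, so expanding the square gives $2s_l^2\ge2t^2+1+2\log(1+2l/5)$. Therefore
\[
\sum_{l\ge0}e^{-2s_l^2}\le e^{-2t^2}\left(1+\frac1e\int_0^\infty\frac{dz}{(1+2z/5)^2}\right)=e^{-2t^2}\left(1+\frac5{2e}\right)<2e^{-2t^2}.
\]
Given $\delta\in(0,1]$, choose $l$ with $(3/4)^{l+1}<\delta\le(3/4)^l$. Since $(4/3)^5>4$,
\[
\delta_l<\delta,\qquad \frac3{\delta_l}\le\frac4\delta,\qquad 1+\frac{2l}5\le1+l\log_2\frac43\le\log_2\frac2\delta .
\]
So the right-hand side of \eqref{eq:grid} is at most the bracket in the theorem.
\end{proof}

For kernel hypotheses $f(x,j)=\langle w_j,\Phi(x)\rangle$ with $\|w_j\|\le\Lambda$ and $\|\Phi(x)\|\le R$, we have $\fR_n(\F)\le\frac\Lambda n\bE\|\sum_i\e_i\Phi(x_i)\|\le R\Lambda/\sqrt n$. The complexity term of Theorem~\ref{thm:upper} is then at most $4kR\Lambda/(\delta\sqrt n)$.

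We turn to tightness. The standard example of a class that memorizes part of the sample shows that linear growth in $k$ is necessary.

\begin{theorem}\label{thm:lower}
For every $k\ge2$ and $0<C<k$, Theorem~\ref{thm:upper} becomes false if $4k$ is replaced by $C$.
\end{theorem}

\begin{proof}
Let $P$ be uniform on $[0,1]\times\Y$ and let $n=2ks$ for an integer $s$. Let $\tilde\F$ consist of all $f$ for which each $f(\cdot,j)$ is the indicator of a set of at most $s$ points. Then $\fR_n(\F)\le s/n=1/(2k)$.

With probability tending to one as $s\to\infty$, the $x_i$ are distinct and each label occurs at least $s$ times. On this event let $f(\cdot,j)$ be the indicator of $s$ sample points with label $j$. Then $m_f=1$ on half of the sample, while $m_f=0$ on the other half and $P$-almost everywhere. For $t=1$ and a fixed $\delta\in(C/k,1)$, the modified bound would read
\[
1\le\frac12+\frac{C}{2k\delta}+O(n^{-1/2}),
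\]
which is false for large $s$. So the probability of failure tends to $1>2e^{-2}$.
\end{proof}

The lower bound in \cite[Theorem 3]{MR} concerns $\fR_n(\M)$, and it also has a direct proof. In that example $x$ is uniform on $[1,k+1]$ and every label equals $k+1$, whose score is the constant $-1$. For $j\le k$ the scores $f(\cdot,j)$ range independently over classes of $\pm1$-valued functions equal to $-1$ outside $[j,j+1]$. Hence $m_f=-\sum_{j\le k}(f(\cdot,j)+1)$ almost surely, and $\fR_n(\M)=\sum_j\fR_n(\F_j)$ exactly, for every $n$. In particular, the constant in Lemma~\ref{lem:main} cannot be lowered below $1$.

\section{Related works and discussion}\label{sec:related}

\paragraph{The original proof.} Maximov and Reshetova derive Theorem~\ref{thm:upper} by a dyadic union bound from \cite[Lemma 1]{MR}, which asserts our Lemma~\ref{lem:main} with $1$ in place of $3/2$. They define partial margins relative to a set $\Y'$ of labels and add one label $\tilde y$ at a time. In the inductive step, the new partial margin of an example with $y_i\ne\tilde y$ is written as
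\[
-\max\Bigl\{f(x_i,\tilde y),\ \max_{j\in\Y'}f(x_i,j)\Bigr\}.
\]
This agrees with their definition when $y_i\notin\Y'$. When $y_i\in\Y'$, the score $f(x_i,y_i)$ must be removed from the maximum and added with a plus sign, and the step as written does not cover this case.

We do not use that lemma, and we neither prove nor refute its constant $1$. Theorem~\ref{thm:upper} does not need it: the cross term in $s_l^2$, which the dyadic argument discards, pays for a grid of ratio $4/3$. For a single fixed $\delta$ our argument gives the coefficient $3k$, so it does not recover the coefficient $2k$ of the fixed-level kernel corollary \cite[Theorem 2]{MR}.

\paragraph{Rademacher complexity bounds.} The closest other argument is that of Kuznetsov, Mohri and Syed \cite{KMS14,KMS15}, which is now the textbook proof \cite[Theorem 9.2]{MRT}. It passes to a truncated margin and bounds the score of the true label and the competing maximum separately. Each costs $k\fR_n(\F)$, for a total of $2k\fR_n(\F)$. Maurer's vector contraction inequality \cite{Maurer} gives the same total: the margin is $\sqrt2$-Lipschitz in the Euclidean norm, and the sharp Khintchine inequality contributes another $\sqrt2$.

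Both routes spend the whole coefficient $4k$ on one value of $\delta$. A union bound over a grid of ratio $q>1$ then gives $4qk$, which falls short of Theorem~\ref{thm:upper}. Identity \eqref{eq:identity} makes the necessary saving with scalar contraction alone, and it works with the margin itself. Table~\ref{tab:constants} collects the constants.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|l}
Fixed $\delta$ & All $\delta$ & Argument\\
\hline\hline
$O(k^2)$ & $O(k^2)$ & one label at a time \cite{KP}\\
$4k$ & $8k$ & truncated margin \cite{KMS15,MRT}\\
$4k$ & $8k$ & vector contraction \cite{Maurer}\\
$2k$ & $4k$ & partial margins, as stated in \cite{MR}\\
$3k$ & $4k$ & random colouring, this note
\end{tabular}
\caption{Coefficient of $\fR_n(\F)/\delta$. The entries $8k$ result from the dyadic union bound.}
\label{tab:constants}
\end{table}

Several of our steps are borrowed. The rule for maxima and the union bound over a geometric grid appear in \cite{KP}; see also \cite[Lemma 9.1]{MRT}. Absorbing label-dependent signs into the $\e_i$ is the standard two-class device, and it is used in \cite{MR} as well.

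\paragraph{Reductions to two classes.} Splitting the labels into two groups, at random or by design, is the idea behind output codes \cite{DB,ASS}. There the splits define the classifier. Here the classifier is arbitrary and the splits occur only in the analysis. We are not aware of an earlier appearance of \eqref{eq:identity}.

\paragraph{Covering number based bounds.} Dependence of order $\sqrt k$, up to logarithms, is possible with other measures of capacity. Musayeva, Lauer and Guermeur \cite{MLG} obtain it under polynomial growth of the fat-shattering dimensions. Foster and Rakhlin \cite{FR} obtain it in terms of the worst-case Rademacher complexity over all samples, and they show that the empirical complexity requires a factor of order $k$. These results are consistent with Theorem~\ref{thm:lower}, which concerns the average complexity under $P$.

\section{Conclusion}\label{sec:conclusion}

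The multi-class margin bound of \cite{MR} follows, with its stated constants, from the scalar theory and one average over two-colourings of the labels. The best coefficient in that bound lies between $k$ and $4k$. The best constant in Lemma~\ref{lem:main} lies between $1$ and $3/2$, and we leave its value open.

\end{document}
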